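# Distributed event-triggered formation tracking under bounded acceleration and delay: the minimum message rate for sufficiently agile agents

Claude

*Autonomous unpublished manuscript*

***Abstract –*** We consider fully actuated Euler–Lagrange agents, with uncertain parameters and bounded perturbations, that must hold a formation while following a reference trajectory. The reference may leave its planned course with acceleration at most $A$, and only one agent observes this manoeuvre. The agents measure their own states and share a clock. A directed network carries messages from the informed agent to all others within time $h$.

For any $T>0$ and $U>A$, we give an event-triggered strategy under which the transmissions of each agent are at least $T$ apart and the formation error tends to zero. The ultimate tracking error is at most $(1+A/U)E$, where $E=AU(T+h)^2/(2(U-A))$. This improves to $E$ when $T(U^2-A^2)\ge 4AU(T+h)$, which without delay means $U\ge(2+\sqrt5)A$. If the inertia matrices are uniformly positive definite, the unplanned accelerations of the agents asymptotically respect the limit $U$. Conversely, no deterministic strategy respecting this limit guarantees an error below $E$ at an average of at most $1/T$ messages per agent and unit time, and the above condition is necessary to attain $E$.

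***Index Terms –*** Event-triggered control, formation tracking, communication delay, minimum inter-event time, multi-agent system (MAS).

## 1 Introduction

An event-triggered MAS accepts some loss of accuracy in exchange for fewer messages. A communication triggering condition (CTC) should therefore be judged on three points: the error it guarantees, the number of messages it produces, and whether another strategy could do better.

Viel, Bertrand, Piet-Lahanier and Kieffer [1] treated the first point for perturbed Euler–Lagrange agents. They assume an undirected network without delay and a reference known to every agent. Their Theorem 1 establishes input-to-state practical stability and bounds a combination $J$ of the tracking and formation errors by

$$\limsup_{t\to\infty}J(t)\le\xi=\frac{N}{k_gc_3}\left[D_{\max}^2+\eta+c_3\Delta_{\max}\right].\tag{1}$$

Here $N$ is the number of agents, $D_{\max}$ bounds the perturbations, and $k_g,c_3,\eta$ depend on the design. The quantity $\Delta_{\max}$ is a supremum of the parameter estimation error along the solution, so it is not known in advance. The theorem also states that consecutive transmission times of an agent are distinct. It gives no uniform lower bound on their distance.

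We replace the control law and the CTC of [1] and settle all three points for sufficiently agile agents. The network may be directed and delayed, and the reference may contain a manoeuvre of bounded acceleration seen by a single agent.

* Theorem 1 gives a freely chosen minimum inter-event time, a vanishing formation error, and an ultimate bound involving neither $D_{\max}$ nor $\Delta_{\max}$.
* Theorem 2 is a converse for all deterministic strategies that asymptotically respect an acceleration limit. Our strategy belongs to this class if the inertia matrices are uniformly positive definite. Under an explicit agility condition, its worst-case message rate is then minimal for every manoeuvre intensity at once. Without that condition, its error bound is within a factor smaller than two of the optimum.
* Theorem 3 gives the best possible value of $\xi$ in the same class at a given message rate, when there is no delay and the agility condition holds.

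Section 2 reviews earlier work and Section 3 lists the hypotheses. Sections 4 and 5 describe the control law and the estimator. The theorems are stated in Section 6 and illustrated in Section 7. Section 8 concludes, and the proofs are in the Appendix.

## 2 Related work

The closest results are [1] and its sequels. The journal version [2] lets only a subset of the agents know the reference, and [3] treats packet losses. Event-triggered leader–follower consensus of Euler–Lagrange agents is studied in [4]. Minimum inter-event times are obtained in [5] for consensus over jointly connected digraphs, and in [6] for perturbed agents whose reference is approximated by a linear model. Delayed and intermittent communication is handled in [7]. These works give sufficient conditions for particular protocols. To our knowledge, none proves that its message rate is the smallest possible.

The survey [8] points to the lack of performance guarantees and of characterizations of average communication rates. For single integrators, [9] compares periodic and level-triggered consensus under Brownian noise, and [10] minimizes the number of updates needed to reach approximate consensus. Bit rates needed under delay are studied in [11] for a linear plant. Limits on the data rate of periodically communicating formations are given in [12]. Here we count messages, and the converse allows any message content and any use of timing.

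Several tools below are classical. Linear prediction with threshold updates and smoothing is the dead reckoning of distributed simulation [13]. Separating a reference generator from a local tracking loop is common, see [5, 6]. The local loop combines the sliding variable of Slotine and Li [14] with a robust adaptive term of the kind used in [15, 16]. The converse uses the standard comparison of two indistinguishable inputs, and Lemma 2 adapts the locking-sequence argument of Blum and Blum [17]. Our contribution is the CTC, the analysis of the two smoothing profiles, and the matching lower bounds.

## 3 Notations and hypotheses

Norms are Euclidean or induced by the Euclidean norm, and $r_+=\max\{r,0\}$. Statements on accelerations hold almost everywhere. Agent $i\in\{1,\dots,N\}$, $N\ge2$, has coordinates $q_i\in\mathbb R^n$ and dynamics

$$M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+G=\tau_i+d_i .\tag{2}$$

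The vector $G$ is known. The perturbation $d_i$ is measurable, with $\|d_i\|\le D_{\max}$, and the agents need not know $D_{\max}$.

* **A1)** $M_i$ is $C^1$, symmetric and positive definite, and $M_i\preceq k_MI$.
* **A2)** $C_i$ is locally Lipschitz, and $v^T(\dot M_i-2C_i)v\le0$ for all $v$.
* **A3)** $M_iv_1+C_iv_2=Y_i(q_i,\dot q_i,v_1,v_2)\theta_i$, with $Y_i$ known and locally Lipschitz, and $\theta_i$ constant.
* **A4)** $\|\theta_i-\bar\theta_i\|\le\Delta_i$ for known $\bar\theta_i$ and $\Delta_i$.
* **A5)** Each agent measures its own $q_i,\dot q_i$ and reads a common clock. It learns about other agents only through messages.
* **A6)** Every agent is reachable from Agent 1 in the directed communication graph. A message on the edge from $j$ to $i$ arrives after an arbitrary delay in $[0,h_{ji}]$, with $h_{ji}$ known.
* **A7)** The reference of Agent $i$ is $q_i^*=q_0+r_{i1}^*+x$. The plan $q_0(t)$ and the offsets $r^*_{i1}(t)$ are $C^2$ and known to all, with $r^*_{11}=0$. The manoeuvre $x$ belongs to
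$$\mathcal X=\{x\in C^1:\ x(0)=\dot x(0)=0,\ \dot x\text{ is }A\text{-Lipschitz}\},$$
where $A>0$ is known. Only Agent 1 observes $x,\dot x,\ddot x$, and it has no preview.

Apart from the regularity and the clock, which are implicit there, A1–A5 are the hypotheses of [1]. The setting of [1] corresponds to $h_{ji}=0$ and $x\equiv0$.

| Symbol | Meaning |
|---|---|
| $\varepsilon_i=q_i-q_i^*$ | tracking error |
| $\zeta_i=q_i-q_0-r_{i1}^*$ | departure from the plan, so that $\varepsilon_i=\zeta_i-x$ |
| $h_i$ | length of a shortest path from 1 to $i$, for the edge lengths $h_{ji}$ |
| $h=\max_i h_i$ | network delay |
| $T>0$ | chosen minimum inter-event time |
| $U>A$ | chosen acceleration limit |
| $H=T+h$, $B=U-A$ | abbreviations |

*Table 1: Main notations.*

## 4 Formation control problem

### 4.1 Formation parametrization and objectives

Let $k_0\ge0$ and $k_{ij}=k_{ji}\ge0$, with $k_{ii}=0$, and put $\alpha_1=\sum_jk_{1j}$. The potential energy and the criterion of [1] are

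$$P=\frac12\sum_{i,j}k_{ij}\|\varepsilon_i-\varepsilon_j\|^2,\qquad J=k_0\sum_i\|\varepsilon_i\|^2+\frac12P.\tag{3}$$

A *strategy* is any family of deterministic causal control laws and transmission rules that is compatible with A5–A7 and yields unique $C^1$ trajectories. Messages may have any size. Agents may draw conclusions from arrival times and from silence.

A *scenario* fixes the parameters, initial states, perturbations and delays. In the following definitions the scenario is fixed and $x$ varies.

**Definition 1.** A strategy has *accuracy* $E'$ if $\limsup_{t\to\infty}\|\varepsilon_i(t)\|\le E'$ for all $i$ and all $x\in\mathcal X$. It is *$U$-admissible* if, for all $x\in\mathcal X$ and $\nu>0$, there is a time after which

$$\|\dot\zeta_i(t')-\dot\zeta_i(t)\|\le U(t'-t)+\nu\qquad\text{for all } i \text{ and } t'\ge t.\tag{4}$$

**Definition 2.** For $0<a\le A$, let $\mathcal X_a$ be the set of $x\in\mathcal X$ with $\|\ddot x\|\le a$ after some time. Let $n_i(t)$ count the instants of $[0,t]$ at which Agent $i$ receives a message if $i\ne1$, or transmits if $i=1$. The *message rate at level $a$* is

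$$R_i(a)=\sup_{x\in\mathcal X_a}\ \liminf_{t\to\infty}\frac{n_i(t)}{t}.\tag{5}$$

### 4.2 Distributed control

All agents compute the same estimate $y$ of $x$, defined in Section 5. For a design parameter $\chi\in[0,1]$, their local targets are

$$\hat q_1=q_0+\chi y+(1-\chi)x,\qquad \hat q_i=q_0+r^*_{i1}+y\quad(i\ne1).\tag{6}$$

Choose any positive $k_p,k_s,k_g,\gamma,\eta$. Put

$$z_i=q_i-\hat q_i,\quad p_i=\dot{\hat q}_i-k_pz_i,\quad s_i=\dot q_i-p_i,\quad Y_i=Y_i(q_i,\dot q_i,\dot p_i,p_i),$$

and $\mu(t)=\eta/(1+t)^2$. The control input is

$$\begin{aligned}\tau_i&=G+Y_i\bar\theta_i-k_ss_i-k_gz_i-\frac{\rho_i^2s_i}{\rho_i\|s_i\|+\mu},\\ \rho_i&=\Delta_i\|Y_i\|+\bar D_i,\qquad \dot{\bar D}_i=\gamma\|s_i\|,\qquad\bar D_i(0)=0.\end{aligned}\tag{7}$$

## 5 Time-varying formation and tracking

Suppose that a prediction of $x$ has position error $p$ and velocity error $w$ when a message is sent. In the worst case, the reference keeps accelerating away at rate $A$, while the receiver reacts after time $h$ with acceleration $U$. The error then peaks at

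$$\Psi(p,w)=p+hw+\frac{Ah^2}2+\frac{(w+Ah)^2}{2B}.$$

The CTC will compare this quantity with

$$E=\Psi\!\left(\frac{AT^2}2,AT\right)=\frac{AH^2}2+\frac{A^2H^2}{2B}=\frac{AUH^2}{2B}.\tag{8}$$

The *agility condition* is

$$T(U^2-A^2)\ge4AUH.\tag{9}$$

Set $\bar E=E$ if (9) holds, and $\bar E=(1+A/U)E$ otherwise. For $0<a\le A$, let $T_a$ be the unique positive solution of

$$\Psi(aT_a^2/2,\ aT_a)=E.\tag{10}$$

Then $T_a\ge T_A=T$.

### 5.1 Communication protocol

Let $t_0=0$. At each event time $t_k$, $k\ge1$, Agent 1 sends $(t_k,x(t_k),\dot x(t_k))$ along a fixed shortest-path tree. Agent $i$ forwards this message to its children at time $t_k+h_i$. By induction along the tree, it has received the message by then. Every agent thus holds the message at time $\bar t_k=t_k+h$.

### 5.2 Estimator dynamics

The $k$-th prediction and its error are

$$\hat x_k(t)=x(t_k)+(t-t_k)\dot x(t_k),\qquad e_k=x-\hat x_k.$$

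Switching to $\hat x_k$ at time $\bar t_k$ would cause the jumps

$$b_k=\hat x_k(\bar t_k)-\hat x_{k-1}(\bar t_k),\qquad v_k=\dot x(t_k)-\dot x(t_{k-1}).$$

They are absorbed by a $C^1$ correction $c_k$ with $c_k(0)=b_k$ and $\dot c_k(0)=v_k$. We set $y=0$ before $\bar t_1$, and

$$y(t)=\hat x_k(t)-\sum_{j=1}^kc_j(t-\bar t_j),\qquad \bar t_k\le t<\bar t_{k+1}.\tag{11}$$

Write $w_k=\|v_k\|$ and $\beta(w)=E-Ah^2/2-(w+Ah)^2/(2B)$. The CTC will ensure $w_k\le AT$, so that $\beta(w_k)>0$.

**If (9) holds**, the correction brakes and then returns to zero along a straight line. Put $b_k'=b_k+w_kv_k/(2U)$, and define $\lambda_k>0$ by $U\lambda_k^2=\beta(w_k)+w_k^2/(2U)$. Then

$$\ddot c_k(s)=\begin{cases}-Uv_k/w_k,&0<s<w_k/U,\\ -b_k'/\lambda_k^2,&0<s-w_k/U<\lambda_k,\\ b_k'/\lambda_k^2,&\lambda_k<s-w_k/U<2\lambda_k,\\0,&\text{afterwards.}\end{cases}\tag{12}$$

**If (9) fails**, the correction consists of two pulses, and several corrections may be active together. Put

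$$\ell=\frac{2AH}B,\qquad\delta_k=\frac{AT-w_k}B\in[0,\ell/2],\qquad\omega_k=\frac{b_k+Tv_k/2}{\ell-\delta_k/2},$$

and

$$\ddot c_k=-\frac{v_k+\omega_k}T\,\mathbf 1_{[0,T]}+\frac{\omega_k}{T+\delta_k}\,\mathbf 1_{[\ell-\delta_k,\ \ell+T]}.\tag{13}$$

## 6 Event-triggered communications

Define

$$V_i=\tfrac12s_i^TM_is_i+\tfrac{k_g}2\|z_i\|^2,\qquad \kappa=\min\{k_s/k_M,\,2k_p\},$$

$$Q(\chi)=k_0(N-1+\chi^2)+\tfrac{\alpha_1}2(1-\chi)^2.$$

**Theorem 1.** *Assume A1–A7, and choose any $T>0$ and $U>A$. Apply the control (7) with the estimator (11), and let $t_{k+1}$ be the first time after $t_k$ at which*

$$\Psi(\|e_k\|,\|\dot e_k\|)\ge E\qquad\text{or}\qquad\|\dot e_k\|\ge AT.\tag{14}$$

*In every scenario and for every $x\in\mathcal X$, the solution exists for all $t\ge0$, and the following hold.*

*(i) Consecutive transmissions of each agent are at least $T$ apart. If $\|\ddot x\|\le a$ on $[t_k,t_{k+1}]$, with $0<a\le A$, then $t_{k+1}-t_k\ge T_a$. In particular, $R_i(a)\le1/T_a$.*

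*(ii) The errors satisfy the input-to-state practical stability estimate*

$$\|\varepsilon_i(t)\|\le\bar E+\left[\frac2{k_g}\left(e^{-\kappa t}V_i(0)+\frac\eta\kappa+\frac{D_{\max}^2}{2\kappa k_s}\right)\right]^{1/2}.\tag{15}$$

*Moreover,*

$$\limsup_{t\to\infty}\|\varepsilon_i\|\le\bar E,\qquad\limsup_{t\to\infty}J\le Q(\chi)\bar E^2.\tag{16}$$

*If $\chi=1$, then $\varepsilon_i-\varepsilon_j\to0$ for all $i,j$, and so $P\to0$.*

*(iii) If also $M_i\succeq k_mI$ for all $i$ and some $k_m>0$, the strategy is $U$-admissible.* $\square$

When $x\equiv0$, as in [1], no event occurs, $y\equiv0$, and the proof gives $J\to0$. This special case reduces to classical robust tracking by each agent. Messages become necessary only when the reference is not known to all, and the next theorem says how many are needed.

**Theorem 2.** *Assume A5–A7. Fix any scenario in which every delay equals its upper bound, and let $f\neq1$ be an agent with $h_f=h$. Consider any $U$-admissible strategy with accuracy $E'$.*

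*(i) Whatever the number of messages,*

$$E'\ge E_{\min}=\frac{Ah^2}2\cdot\frac{U+A}{U-A}.\tag{17}$$

*(ii) If $E'\le E$, then $R_f(a)\ge1/T_a$ for every $a\in(0,A]$. The inequality is strict if $E'<E$.*

*(iii) If $E'\le E$ and (9) fails, then $R_f(A)>1/T$.* $\square$

Suppose that A1–A7 hold and $M_i\succeq k_mI$. Within the class of $U$-admissible strategies, the two theorems have the following consequences.

**Minimum rate.** Under (9), the smallest value of $R_f(a)$ compatible with accuracy $E$ is exactly $1/T_a$. The CTC (14) attains it for all $a$ at once, without knowing $a$. When $h=0$, this applies to every agent other than Agent 1, on every graph.

**Gain over time-triggering.** If the message times do not depend on $x$, accuracy $E$ requires $R_f(a)=R_f(A)\ge1/T$. Under (9), event-triggering therefore saves a factor of at least $T_a/T$, which is unbounded as $a\to0$.

**Sharpness of (9).** Accuracy $E$ at rate $R_f(A)\le1/T$ is achievable if and only if (9) holds. In all cases, $\bar E$ exceeds the best accuracy at that rate by a factor of at most $1+A/U<2$.

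**Cost of delay.** As $T\to0$, $(1+A/U)E\to E_{\min}$. For every $U>A$, the infimum of the achievable accuracies is thus exactly $E_{\min}$. Every larger value is achieved with a positive minimum inter-event time and a vanishing formation error.

The last theorem concerns the constant $\xi$ of (1).

**Theorem 3.** *Assume A1–A7, $h=0$ and $k_0>0$, and put $\chi^*=\alpha_1/(\alpha_1+2k_0)$. In any scenario, every $U$-admissible strategy with $R_1(A)\le1/T$ satisfies*

$$\sup_{x\in\mathcal X}\limsup_{t\to\infty}J\ \ge\ \xi^*=k_0(N-1+\chi^*)\left(\frac{AUT^2}{2(U-A)}\right)^2.\tag{18}$$

*If $U\ge(2+\sqrt5)A$ and $M_i\succeq k_mI$ for some $k_m>0$, the strategy of Theorem 1 with $\chi=\chi^*$ belongs to this class and attains equality.* $\square$

## 7 Numerical illustration

The following values are computed from the formulas above. Take the six-agent graph of [1], with $\alpha_1=0.463$ and $k_0=2$. Let $A=1\ \mathrm{m/s^2}$, $U=5\ \mathrm{m/s^2}$ and $T=0.4$ s.

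Without delay, (9) holds, $E=0.1$ m and $\xi^*\approx0.102$, for every $D_{\max}$. A fixed schedule with accuracy $0.1$ m needs one message every $0.4$ s on average. With (14), messages are at least $1.39$ s apart while $\|\ddot x\|\le0.1\ \mathrm{m/s^2}$, and at least $4.46$ s apart while $\|\ddot x\|\le0.01\ \mathrm{m/s^2}$.

If each link has delay bound $30$ ms, then $h=60$ ms and (9) still holds. The optimal accuracy at the same worst-case rate becomes $0.132$ m. No amount of communication guarantees better than $E_{\min}=2.7$ mm.

## 8 Conclusion

Under A1–A7, a formation can be held with vanishing error and a prescribed minimum inter-event time, with an ultimate tracking bound independent of the perturbations. Under (9) and with uniformly positive definite inertia, the worst-case message rate is the smallest possible among $U$-admissible strategies.

Some questions remain open. When (9) fails, the optimal accuracy at rate $1/T$ is only located between $E$ and $(1+A/U)E$. The limit (4) is asymptotic and does not model torque saturation during transients. The lower bounds use manoeuvres whose speed is not bounded. Randomized strategies, quantization and measurement noise are not treated.

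## 9 Appendix

### 9.1 Proof of Theorem 1

Part (i) follows from Lemma 1(a) in Section 9.2, since Agent $i$ transmits only at the times $t_k+h_i$. Section 9.3 shows that $y$ is $C^1$ and piecewise quadratic, with

$$\|\ddot y\|\le U,\qquad\|y-x\|\le\bar E.\tag{19}$$

Neither argument involves the states of the agents.

#### 9.1.1 Practical stability

The closed loop is locally Lipschitz in the state, and measurable and locally bounded in time. It therefore has a unique maximal solution. By (2) and A3,

$$M_i\dot s_i+C_is_i=\tau_i+d_i-G-Y_i\theta_i,\qquad\dot z_i=s_i-k_pz_i.$$

Use A2, A4 and the inequality $r^2/(r+\mu)\ge r-\mu$ with $r=\rho_i\|s_i\|$. This gives

$$\dot V_i\le-k_s\|s_i\|^2-k_gk_p\|z_i\|^2+(D_{\max}-\bar D_i)\|s_i\|+\mu.\tag{20}$$

We have $\bar D_i\ge0$ and $D_{\max}\|s_i\|\le\frac{k_s}2\|s_i\|^2+D_{\max}^2/(2k_s)$. Hence

$$\dot V_i\le-\kappa V_i+\eta+D_{\max}^2/(2k_s).$$

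Thus $V_i$ is bounded. On a bounded time interval, $q_i$ stays in a compact set, where $M_i$ is uniformly positive definite. So $s_i$, $\dot q_i$ and $\bar D_i$ are bounded on that interval, and the solution is global. By (6),

$$\varepsilon_1=z_1+\chi(y-x),\qquad\varepsilon_i=z_i+(y-x)\quad(i\ne1).\tag{21}$$

Integrating the differential inequality and using (19) and (21) gives (15).

#### 9.1.2 Convergence

Let $W_i=V_i+(D_{\max}-\bar D_i)^2/(2\gamma)$. By (20), $\dot W_i\le-\kappa V_i+\mu$. Since $\mu$ is integrable, $W_i$ converges and $V_i$ is integrable. The function $\bar D_i$ is nondecreasing and bounded, so it converges. Hence $V_i$ converges, and its limit is zero.

Therefore $z_i\to0$. By (3), (19) and (21), $J-Q(\chi)\|y-x\|^2\to0$. This proves (16). For $\chi=1$, we have $\varepsilon_i-\varepsilon_j=z_i-z_j\to0$.

If $M_i\succeq k_mI$, then also $s_i\to0$, and so $\dot z_i\to0$. By (6) and (19), $\dot\zeta_i-\dot z_i$ is $U$-Lipschitz. This proves (iii). $\blacksquare$

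### 9.2 Inter-event times and prediction error

**Lemma 1.** *Let $k\ge0$ and $S=t_{k+1}-t_k\le\infty$.*

*(a) If $\|\ddot x\|\le a\le A$ between $t_k$ and $t_{k+1}$, then $S\ge T_a$. In particular, $S\ge T$.*

*(b) For $0\le s<S$, one has $\|e_k(\bar t_k+s)\|\le A(s+h)^2/2$. If $s=T+\vartheta$ with $\vartheta\ge0$, then also*

$$\|e_k(\bar t_k+s)\|\le E-\frac{(AH-B\vartheta)_+^2}{2B}.$$

*(c) If $S<\infty$, then $w_{k+1}\le AT$, $\|b_{k+1}\|\le\beta(w_{k+1})$ and $S\ge T+\delta_{k+1}$.*

*Proof.* (a) We have $aT_a\le AT$. Otherwise, as $T_a\ge T$, both arguments of $\Psi$ in (10) would exceed those in (8). At time $t_k+s$, with $s\le S$, we have $\|e_k\|\le as^2/2$ and $\|\dot e_k\|\le as$. Neither condition in (14) can therefore hold for $s<T_a$.

(b) Put

$$\pi(s)=\|e_k(t_k+s)\|+h\|\dot e_k(t_k+s)\|+Ah^2/2.$$

Taylor's formula gives $\|e_k(\bar t_k+s)\|\le\pi(s)\le A(s+h)^2/2$. For $s<S$, the first condition in (14) fails, which means

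$$\psi(s):=\sqrt{2B(E-\pi(s))}>\|\dot e_k(t_k+s)\|+Ah.$$

The function $\pi$ is locally Lipschitz, and $\dot\pi\le\|\dot e_k\|+Ah$ almost everywhere. Hence $\dot\psi=-B\dot\pi/\psi\ge-B$. Also, $\pi(T)\le AH^2/2$ gives $\psi(T)\ge AH$. Thus

$$\psi(T+\vartheta)\ge AH-B\vartheta,\tag{22}$$

which proves (b). By continuity, (22) also holds at $T+\vartheta=S$ when $S$ is finite.

(c) At $t_{k+1}$, continuity gives $\|\dot e_k\|\le AT$ and $\Psi(\|e_k\|,\|\dot e_k\|)\le E$. At that time, $v_{k+1}=\dot e_k$ and $b_{k+1}=e_k+h\dot e_k$. The first two claims follow.

If the second condition in (14) causes the event, then $\delta_{k+1}=0$ and (a) applies. Otherwise $\psi(S)=w_{k+1}+Ah=AH-B\delta_{k+1}$, and (22) gives $S-T\ge\delta_{k+1}$. $\blacksquare$

### 9.3 Proof of (19)

The initial values of the $c_k$ make $y$ continuously differentiable. On $[0,h]$, we have $\|x-y\|\le Ah^2/2\le E$. On $[h,\bar t_1)$, we have $\|x-y\|=\|e_0\|\le E$ by Lemma 1(b). For $k\ge1$ and $t=\bar t_k+s<\bar t_{k+1}$, with $s\ge0$,

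$$x(t)-y(t)=e_k(t)+\sum_{j=1}^kc_j(t-\bar t_j).\tag{23}$$

Write $w,\beta,\lambda,\delta$ for $w_k,\beta(w_k),\lambda_k,\delta_k$. Let $\bar c$ be the scalar correction obtained by replacing $(b_k,v_k)$ with $(\beta,w)$.

#### 9.3.1 When (9) holds

*Acceleration.* The first phase of (12) brings $c_k$ to rest at $b_k'$, and the next two bring it to rest at $0$. By Lemma 1(c), $\|b'_k\|\le U\lambda^2$, so $\|\ddot c_k\|\le U$.

The duration $w/U+2\lambda$ is at most $T$ if and only if

$$\Lambda(w):=(UT-w)^2-4U\beta(w)-2w^2\ge0.$$

By (9), $\Lambda(AT)=T^2(U^2-A^2)-4AUTH\ge0$. On $[0,AT]$, again by (9),

$$\Lambda'(w)=-2UT-2w+\frac{4U(w+Ah)}B\le-2UT+T(U+A)<0.$$

So $\Lambda\ge0$ on $[0,AT]$. Each correction ends before the next one begins, and $\|\ddot y\|\le U$.

*Error.* We have $\|c_k\|\le\bar c$. In the first phase this is the triangle inequality, and afterwards $c_k=\bar c\,b_k'/(U\lambda^2)$. For $s\le T$, (23) and Lemma 1(b) give

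$$\|x-y\|\le\Phi(s):=\bar c(s)+A(s+h)^2/2.$$

For $s\le w/U+\lambda$,

$$\Phi(s)=\beta+\frac{Ah^2}2+(w+Ah)s-\frac B2s^2\le\beta+\frac{Ah^2}2+\frac{(w+Ah)^2}{2B}=E.$$

On $[w/U+\lambda,T]$, the function $\Phi$ is convex, and $\Phi(T)=AH^2/2\le E$. So $\Phi\le E$ on $[0,T]$. For $s\ge T$, we have $x-y=e_k$, and Lemma 1(b) applies.

#### 9.3.2 When (9) fails

*Acceleration.* From (13), $\int\ddot c_k\,ds=-v_k$ and $\int s\,\ddot c_k\,ds=b_k$. Hence $c_k$ vanishes from time $\ell+T$ on. Substituting $w=AT-B\delta$ gives

$$\beta+\frac{Tw}2=\frac B2(T+\delta)(\ell-\delta).$$

By Lemma 1(c), it follows that

$$\|\omega_k\|\le\bar\omega:=\frac{\beta+Tw/2}{\ell-\delta/2}\le\frac B2(T+\delta),\qquad w+\bar\omega\le\Big(A+\frac B2\Big)T.\tag{24}$$

So the first pulse has magnitude at most $A+B/2$, and the second at most $B/2$.

First pulses of different corrections do not overlap, because $\bar t_k\ge\bar t_{k-1}+T$. Second pulses do not overlap either, because Lemma 1(c) gives

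$$\bar t_k+\ell-\delta_k\ge\bar t_{k-1}+\ell+T.\tag{25}$$

Therefore $\|\ddot y\|\le A+B=U$.

*Error for $s\ge T$.* For $\vartheta\ge0$,

$$\frac B4(\ell-\vartheta)_+^2-\frac B8(\ell-2\vartheta)_+^2\le\frac{B\ell^2}8=\frac AUE.\tag{26}$$

Indeed, the left side equals $B(\ell^2-2\vartheta^2)/8$ for $\vartheta\le\ell/2$, and is at most $B\ell^2/16$ otherwise.

Consider the sum in (23) as a function on $[\bar t_k+T,\infty)$. Only second pulses act there, so its acceleration is at most $B/2$. It vanishes from $\bar t_k+T+\ell$ on. At $s=T+\vartheta$, its norm is therefore at most $\frac B4(\ell-\vartheta)_+^2$. Lemma 1(b) reads $\|e_k\|\le E-\frac B8(\ell-2\vartheta)_+^2$. Now (26) gives $\|x-y\|\le\bar E$.

*Error for $s\le T$.* By (25) and the same argument, the terms $j<k$ in (23) have a sum of norm at most $\frac B4(\ell-\delta-s)_+^2$.

For fixed $\delta$, formula (13) is linear in $(b_k,v_k)$, so $c_k=\phi_1b_k+\phi_2v_k$ with scalar functions $\phi_1,\phi_2$. Each $\phi_j$ is convex on $[T,\infty)$ and eventually zero, so $\phi_j(T)\ge0$. Each is concave on $[0,T]$, because its negative pulse is at least as large as its positive pulse. Since $\phi_j(0)\ge0$, both are nonnegative on $[0,T]$. Thus $\|c_k\|\le\phi_1\beta+\phi_2w=\bar c$, and

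$$\|x-y\|\le\Phi(s):=\frac B4(\ell-\delta-s)_+^2+\bar c(s)+\frac A2(s+h)^2.$$

On $[0,T]$, (24) gives

$$\ddot\Phi\ge\frac{\bar\omega}{T+\delta}-\frac{w+\bar\omega}T+A=\frac\delta T\Big(B-\frac{\bar\omega}{T+\delta}\Big)\ge0.$$

It suffices to check the endpoints. By (26),

$$\Phi(0)=E+\frac B4(\ell-\delta)^2-\frac B8(\ell-2\delta)^2\le\bar E.$$

On $[T,\infty)$, the sum of the first two terms of $\Phi$ has second derivative at most $B/2$, and it vanishes from $T+\ell$ on. Hence $\Phi(T)\le B\ell^2/4+AH^2/2=\bar E$. $\blacksquare$

### 9.4 Proof of Theorem 2

Strategies are deterministic and causal, and information about $x$ travels only in messages. This gives two facts.

* **(F1)** If two manoeuvres agree on $[0,t]$, Agent 1 sends the same messages on $[0,t)$. With maximal delays, Agent $f$ receives the same messages on $[0,t+h)$.
* **(F2)** If Agent $i\ne1$ receives the same messages on $[0,t)$ in two runs, then $\zeta_i$ and $\dot\zeta_i$ agree on $[0,t]$. This applies to all $i\ne1$ if Agent 1 sends the same messages on $[0,t)$.

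#### 9.4.1 From asymptotic to uniform bounds

**Lemma 2.** *Let $F$ be $\|\varepsilon_f\|$ or $J$. Suppose that a $U$-admissible strategy ensures $\limsup F\le\bar F$ for all $x\in\mathcal X$. For every $\nu>0$, there are $x^0\in\mathcal X$ and $t^0$ such that, whenever $x\in\mathcal X$ equals $x^0$ on $[0,t^0]$, both (4) and $F(t)\le\bar F+\nu$ hold for all $t\ge t^0$.*

*Proof.* Suppose not. From any pair $(x^m,t^m)$ we then obtain $x^{m+1}$, equal to $x^m$ on $[0,t^m]$, that violates one of the inequalities at times not earlier than $t^m$. Choose $t^{m+1}$ exceeding those times by at least one.

The manoeuvre that equals $x^m$ on $[0,t^m]$ for every $m$ belongs to $\mathcal X$. By causality it produces violations at arbitrarily late times, which contradicts the hypotheses. $\blacksquare$

Call $(x,t)$ a *history* if $t\ge t^0$ and $x\in\mathcal X$ equals $x^0$ on $[0,t^0]$. Fix a unit vector $u$. In the rest of Section 9.4, take $F=\|\varepsilon_f\|$ and $\bar F=E'$.

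#### 9.4.2 Proof of (i)

Continue $x^0$ after $t^0$ with $\ddot x=Au$, and let $\varphi=u^T(x-\zeta_f)$. Since $\varphi$ is bounded, $\dot\varphi(t')\le\nu$ at some $t'\ge t^0+h$.

In a second run, switch to $\ddot x=-Au$ at time $t'-h$. By (F1) and (F2), the state of Agent $f$ at $t'$ is unchanged. In this run, therefore,

$$\varphi(t')\le E'+\nu-Ah^2,\qquad\dot\varphi(t')\le\nu-2Ah.$$

By (4), for $s\ge0$,

$$-E'-\nu\le\varphi(t'+s)\le E'+\nu+2\nu s-Ah^2-2Ahs+\frac B2s^2.$$

Take $s=2Ah/B$ and let $\nu\to0$. This gives $E'\ge Ah^2/2+A^2h^2/B=E_{\min}$.

#### 9.4.3 Proof of (ii)

The *fork* of length $S$ at a history $(x,t)$ is the pair of continuations $x^\pm$ with acceleration $\pm au$ on $(t,t+S)$ and $\pm Au$ afterwards. Let $L$ be the affine function with the same value and derivative as $x$ at $t$, and let $t'=t+S+h$. Then

$$x^\pm(t'+s)=L(t'+s)\pm g(s)u,\qquad g(s)=\frac{aS^2}2+aS(h+s)+\frac A2(h+s)^2.$$

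With $s^*=(aS+Ah)/B$,

$$g(s)-\frac U2s^2=\Psi\Big(\frac{aS^2}2,aS\Big)-\frac B2(s-s^*)^2.\tag{27}$$

Call the fork *silent* if Agent $f$ receives nothing during $[t+h,t')$ in either run. In that case, (F1) and (F2) show that

$$p=u^T(\zeta_f-L)(t'),\qquad w=u^T(\dot\zeta_f-\dot L)(t')$$

are the same in both runs. By (4), $u^T(\zeta_f-L)(t'+s)$ differs from $p+ws$ by at most $Us^2/2+\nu s$. The accuracy bound in the two runs then yields

$$|p+ws|+g(s)-\frac U2s^2\le E'+\nu(1+s),\qquad s\ge0.\tag{28}$$

If the fork is not silent, choose a sign for which a message arrives, and *advance* to the history $(x^\pm,t+S)$. By (F1), that message arrives in every continuation of the new history.

Now choose $S$ with $\Psi(aS^2/2,aS)>E'$, and then $\nu$ so small that (28) fails at $s=s^*$. No fork of length $S$ is silent. Advancing indefinitely builds a manoeuvre in $\mathcal X_a$ with a reception in each successive interval of length $S$. Hence $R_f(a)\ge1/S$.

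If $E'\le E$, every $S>T_a$ is allowed. If $E'<E$, some $S<T_a$ is allowed. This proves (ii).

#### 9.4.4 Proof of (iii)

Take $a=A$, a small $\sigma>0$, and $\nu=\sigma^2$. The constants in the $O(\cdot)$ terms below depend only on $A,U,T,h$. By (27) and (28), no fork of length $T+\sigma$ is silent when $\sigma$ is small.

Call a history *calm* if its fork of length $T-2\sigma$ is silent. Advance by $T+\sigma$ from a calm history, and by $T-2\sigma$ from any other. Each step forces one reception. We claim that, for small $\sigma$, two consecutive histories cannot both be calm.

At a calm history, apply (27) and (28) with $s=s^*$ and with $s=s^*+\sqrt\sigma$. Both give $|p+ws|=O(\sigma)$. Hence $p$ and $w$ are $O(\sqrt\sigma)$.

Suppose that $(x,t)$ and its successor $(x^+,t+S)$ are calm, where $S=T+\sigma$. The other sign is symmetric. The run with constant acceleration $Au$ after $t$ is a branch of both forks. The affine functions attached to the two histories differ by $AS(r-S/2)u$ at time $t+r$.

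In this run, let $\varphi(s)=u^T(\zeta_f-L)(t+H-2\sigma+s)$, where $L$ belongs to the first history. Up to errors $O(\sqrt\sigma)$,

$$\varphi(0)=\dot\varphi(0)=0,\qquad\varphi(S)=\frac{AT^2}2+ATH,\qquad\dot\varphi(S)=AT.$$

By (4), $\dot\varphi(s)\le\min\{Us,\ AT+U(T-s)\}+O(\sqrt\sigma)$ on $[0,S]$. Integration gives

$$\frac{AT^2}2+ATH\le\frac{AT^2}2+\frac{T^2(U^2-A^2)}{4U}+O(\sqrt\sigma).$$

Since (9) fails, this is impossible for small $\sigma$, which proves the claim. Any two consecutive steps thus last at most $2T-\sigma$, and $R_f(A)\ge2/(2T-\sigma)>1/T$. $\blacksquare$

### 9.5 Proof of Theorem 3

The minimum of $Q$ over $\mathbb R$ is $Q(\chi^*)=k_0(N-1+\chi^*)$, so $\xi^*=Q(\chi^*)E^2$. For $h=0$, condition (9) reads $U\ge(2+\sqrt5)A$. The last statement of the theorem therefore follows from Theorem 1 once (18) is proved.

Suppose that $\limsup J\le\xi'<\xi^*$ for all $x\in\mathcal X$. Choose $0<S<T$ and $\nu>0$ such that

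$$E_1:=\frac{AUS^2}{2B}-\frac{\nu AS}B>0,\qquad Q(\chi^*)E_1^2>\xi'+\nu.$$

Apply Lemma 2 with $F=J$ and $\bar F=\xi'$. Consider the fork of length $S$, with $a=A$, at any history $(x,t)$.

Assume that Agent 1 sends nothing during $[t,t+S)$ in either run. By (F1) and (F2), every other agent has the same state at $t+S$ in both runs. Evaluate the errors at time $t+S+AS/B$. By (4) and (27),

$$m_i:=\tfrac12u^T(\varepsilon_i^--\varepsilon_i^+)\ge E_1\qquad(i\ne1).$$

As a function of $(\varepsilon_1,\dots,\varepsilon_N)$, $J$ is even and convex, and it does not increase when all the errors are projected on $u$. Hence

$$\max\{J(\varepsilon^+),J(\varepsilon^-)\}\ge J(m_1u,\dots,m_Nu).$$

Replacing each $m_i$ by $\min\{m_i,E_1\}$ increases none of the $|m_i|$ or $|m_i-m_j|$. It produces the configuration $(\chi E_1,E_1,\dots,E_1)$ for some real $\chi$. The right side is thus at least $Q(\chi^*)E_1^2>\xi'+\nu$, which contradicts Lemma 2.

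So Agent 1 transmits during $[t,t+S)$ in one of the two runs. Advancing indefinitely gives $R_1(A)\ge1/S>1/T$, contrary to the hypothesis. $\blacksquare$
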